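\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\def\qed{\hfill$\Box$}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE\bf On Boundary Equilibria of the Networked Bivirus SIS Model
under Decentralized Feedback: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gracy, Ye and Anderson recently studied two competing viruses, each spreading
over a strongly connected network and each able to persist alone, under local
feedback that raises the healing rates and vanishes in the absence of
infection. They proved that if the feedback acts on a virus in at least one
population, then the endemic equilibrium of that virus falls in every
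population, and the associated boundary equilibrium, if unstable, stays
unstable. This note gives a simpler proof under the same hypotheses. An exact
factorization of the uncontrolled vector field expresses the fall of the
equilibrium as a positive matrix times the control effort. The same
factorization supplies the Jacobian block needed for the instability claim.
The only results quoted without proof are the Perron--Frobenius theorem and
Lyapunov's indirect method.
\end{abstract}

\section{Introduction}

The susceptible-infected-susceptible (SIS) model for a network of populations
goes back to \cite{LY}. Its extension to two viruses that compete for the same
hosts has been studied in \cite{SS,Liu,YAL}, among other works. For one
population, and with feedback added to the healing rates, the infected
fractions $x^1,x^2$ obey
\begin{equation}\label{eq:scalar}
\dot x^k=[-\delta^k+(1-x^1-x^2)b^k-h^k(x^k)]x^k
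\end{equation}
for $k=1,2$. Here $\delta^k$ and $b^k$ are the healing and infection
parameters, and the feedback $h^k$ is nondecreasing with $h^k(0)=0$.

Such controllers were analyzed for single-virus networks in \cite{YLAC}, and
for bivirus networks by Gracy, Ye and Anderson \cite{GYA}. Our subject is the
main network result of the latter paper, \cite[Theorem~2]{GYA}. Suppose that
both spreading networks are strongly connected, that each virus can persist
alone, and that virus~1 is controlled in at least one population. The theorem
says that i) the endemic equilibrium of virus~1 falls in every population, and
ii) if the boundary equilibrium carrying only virus~1 was unstable, it remains
so. The first statement involves one virus only, and appears already as
\cite[Lemma~5]{YLAC}.

The proof of i) in \cite{GYA} takes the largest entrywise ratio $r$ of the two
equilibria, and excludes $r>1$ and $r=1$ by separate contradictions. The proof
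of ii) uses strict monotonicity of the spectral abscissa, together with
stability of the controlled single-virus equilibrium. That stability is
imported from \cite[Theorem~4]{YLAC}, a result obtained with the
Poincar\'e--Hopf theorem and monotone systems theory.

We instead solve for the difference of the two equilibria. The uncontrolled
single-virus vector field factors as $M(y)(y-\bar x)$, where $\bar x$ is its
endemic equilibrium. For positive $y$, a geometric series shows that $M(y)$ is
Hurwitz and that $-M(y)^{-1}$ is positive. Taking $y$ to be the controlled
equilibrium gives i), with no case distinction. Taking $y=\bar x$, and using
the same series once more for virus~2, gives ii). The argument does not use
uniqueness of the equilibria, stability of the controlled single-virus system,
or monotonicity of the feedback.

The ingredients are known. The factorization, and the use of $\bar x$ as a
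test vector, occur in the stability analysis of the uncontrolled SIS model in
\cite[proofs of Theorems~3 and~4]{KBG}. The sign of the inverse Jacobian
underlies the sensitivity result \cite[Proposition~4]{Liu}, and our formula
\eqref{eq:gap} is an exact counterpart of that first-order calculation.
Testing a boundary equilibrium through its block triangular Jacobian follows
\cite{YAL,GYA}. What this note adds is the observation that the factorization,
evaluated at the \emph{controlled} equilibrium, gives the comparison in one
step, so that both statements rest on one elementary matrix lemma.

\textit{Outline of paper:} Section~\ref{sec:model} sets up the model and
proves two short lemmas. Section~\ref{sec:single} shows the idea for one
population. Section~\ref{sec:general} proves the theorem, and
Section~\ref{sec:conclusion} concludes.

\textit{Notation:} Let $[n]=\{1,\dots,n\}$. For vectors, $a\geq b$ and
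$a\gg b$ denote weak and strict inequality in every entry, and $a>b$ means
$a\geq b$ with $a\neq b$. We write $X=\diag(x)$, $Y=\diag(y)$, and so on. The
superscripts $1,2,k$ label viruses. The largest real part of an eigenvalue of
a square matrix $A$ is $s(A)$, and $A$ is Hurwitz if $s(A)<0$. It is Metzler
if $a_{ij}\geq0$ for $i\neq j$. It is irreducible if the graph with an arc
from $i$ to $j$ whenever $a_{ij}\neq0$ is strongly connected.

\section{Model}\label{sec:model}

Let $x^k_i$ be the fraction of population $i\in[n]$ carrying virus $k\in[2]$.
The uncontrolled system is
\begin{equation}\label{eq:open}
\dot x^k=\big(-D^k+(I-X^1-X^2)B^k\big)x^k,
\end{equation}
and the controlled system is
\begin{equation}\label{eq:closed}
\dot x^k=\big(-D^k-H^k(x^k)+(I-X^1-X^2)B^k\big)x^k.
\end{equation}
Here $B^k=[b^k_{ij}]$, while $D^k$ and $H^k(x^k)$ are diagonal with entries
$\delta^k_i$ and $h^k_i(x^k_i)$. As in \cite{GYA}, every
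$h^k_i:[0,1]\to\mathbb R_{\geq0}$ is smooth and nondecreasing, with
$h_i^k(0)=0$. Thus \eqref{eq:open} is a special case of \eqref{eq:closed}. The
physically meaningful states form the set
\[
\mathcal D=\{(x^1,x^2): x^1,x^2\geq\zero,\ x^1+x^2\leq\one\}.
\]
The assumptions are also those of \cite{GYA}, and each is imposed for $k=1,2$.

\begin{assumption}\label{as:sign}
$\delta^k_i>0$ and $b^k_{ij}\geq0$ for all $i,j\in[n]$.
\end{assumption}
\begin{assumption}\label{as:irr}
$B^k$ is irreducible.
\end{assumption}
\begin{assumption}\label{as:super}
$s(-D^k+B^k)>0$.
\end{assumption}

In particular, $B^k$ has no zero row or column. This follows from
Assumption~\ref{as:irr} if $n\geq2$, and from Assumption~\ref{as:super} if
$n=1$.

An \emph{endemic equilibrium of virus~1} is a nonzero $x\in[0,1]^n$ for which
$(x,\zero)$ is an equilibrium. We call $(x,\zero)$ a \emph{boundary
equilibrium}. The first lemma is standard (cf.\ \cite[Lemma~3.1]{YAL}).

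\begin{lemma}\label{lem:interior}
Under Assumptions~\ref{as:sign} and~\ref{as:irr}, every endemic equilibrium
$x$ of virus~1 for \eqref{eq:closed} satisfies $\zero\ll x\ll\one$.
\end{lemma}

\textit{Proof:} We have $(\delta^1_i+h^1_i(x_i))x_i=(1-x_i)(B^1x)_i$, which
rules out $x_i=1$. If $x_i=0$, it forces $x_j=0$ whenever $b^1_{ij}>0$, and
irreducibility would then give $x=\zero$.~\qed

The second lemma is a classical fact about M-matrices \cite[Chapter~6]{BP}. We
prove it, since the whole argument rests on it.

\begin{lemma}\label{lem:matrix}
Let $A$ be an irreducible Metzler matrix with $Av\ll\zero$ for some
$v\gg\zero$. Then $A$ is Hurwitz, and every entry of $-A^{-1}$ is positive.
\end{lemma}

\textit{Proof:} Take $c>0$ so large that $Q=I+A/c$ is nonnegative. Then
$Qv\leq\theta v$ for some $\theta\in(0,1)$, so $Q^mv\leq\theta^mv$ and the
entries of $Q^m$ decay geometrically. Hence the eigenvalues of $Q$ lie in the
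open unit disc, $A=c(Q-I)$ is Hurwitz, and
$-A^{-1}=c^{-1}\sum_{m\geq0}Q^m$. By irreducibility, each entry is positive in
some term of this sum.~\qed

We quote two textbook results.
\begin{itemize}
\item \emph{Perron--Frobenius theorem} \cite[Chapter~2]{BP}: for an
irreducible Metzler matrix $A$, there is $v\gg\zero$ with $Av=s(A)v$.
\item \emph{Lyapunov's indirect method} \cite[Theorem~4.7]{Khalil}: an
equilibrium of a $C^1$ vector field with Jacobian $J$ is asymptotically stable
if $s(J)<0$, and unstable if $s(J)>0$.
\end{itemize}

\section{The single population case}\label{sec:single}

This section serves only as motivation. For \eqref{eq:scalar} without control,
the endemic equilibrium of virus~1 is $\bar x=1-\delta^1/b^1$, and the
single-virus vector field factors:
\[
[-\delta^1+(1-y)b^1]y=(-b^1y)(y-\bar x).
\]
At a controlled endemic equilibrium $y=\tilde x$, the left side equals
$h^1(\tilde x)\tilde x$. Dividing by $-b^1\tilde x$ yields
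\[
\bar x-\tilde x=h^1(\tilde x)/b^1.
\]
A small outbreak of virus~2 at $(y,0)$ grows at the rate
$-\delta^2+(1-y)b^2$, so lowering the equilibrium raises this rate. On a
network, the factor $-b^1y$ becomes a matrix, and Lemma~\ref{lem:matrix}
permits the same division.

\section{Boundary equilibria in the general case}\label{sec:general}

The following is \cite[Theorem~2]{GYA}. We prove it for any choice of the
endemic equilibria, so their existence and uniqueness play no part in the
argument. The two viruses may be interchanged throughout.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sign}--\ref{as:super} hold, let the $h^k_i$ be as in
Section~\ref{sec:model}, and let at least one $h^1_i$ be positive on $(0,1]$.
Let $\bar x$ and $\tilde x$ be endemic equilibria of virus~1 for
\eqref{eq:open} and \eqref{eq:closed}, respectively. Then:
\begin{enumerate}
\item[i)] $\tilde x\ll\bar x$;
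\item[ii)] if $(\bar x,\zero)$ is unstable for \eqref{eq:open}, then
$(\tilde x,\zero)$ is unstable for \eqref{eq:closed}.
\end{enumerate}
\end{theorem}

\textit{Proof:} Define
\begin{align*}
f(y)&=\big(-D^1+(I-Y)B^1\big)y,\\
M(y)&=-D^1+(I-\bar X)B^1-\diag(B^1y).
\end{align*}
Since $f(\bar x)=\zero$ and $\diag(a)b=\diag(b)a$,
\begin{equation}\label{eq:two}
M(y)\bar x=-\bar XB^1y,\quad M(y)y=f(y)-\bar XB^1y.
\end{equation}
Subtraction gives the factorization
\begin{equation}\label{eq:factor}
f(y)=M(y)(y-\bar x).
\end{equation}
By Lemma~\ref{lem:interior}, $\zero\ll\bar x,\tilde x\ll\one$, so $M(y)$ is
irreducible and Metzler. For $y\gg\zero$, \eqref{eq:two} shows that
$M(y)\bar x\ll\zero$. Thus Lemma~\ref{lem:matrix} applies to both
$M(\tilde x)$ and $M(\bar x)$.

(Part (i)) The controlled equilibrium equation reads
$f(\tilde x)=H^1(\tilde x)\tilde x$, and this vector is nonnegative and
nonzero. By \eqref{eq:factor} and Lemma~\ref{lem:matrix},
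\begin{equation}\label{eq:gap}
\boxed{\ \bar x-\tilde x=-M(\tilde x)^{-1}H^1(\tilde x)\tilde x\gg\zero.\ }
\end{equation}

(Part (ii)) Since $H^2(\zero)=0$, the Jacobian of either system at a point
$(y,\zero)$ is block upper triangular with lower right block
\[
N(y)=-D^2+(I-Y)B^2.
\]
This block is irreducible and Metzler for $y\ll\one$. Choose $w\gg\zero$ and
$\lambda\in\mathbb R$ with $w^\top N(\tilde x)=\lambda w^\top$. By part (i),
\[
w^\top N(\bar x)=\lambda w^\top-w^\top(\bar X-\tilde X)B^2\ll\lambda w^\top.
\]
If $\lambda\leq0$, then $N(\bar x)$ is Hurwitz, by Lemma~\ref{lem:matrix}
applied to its transpose. The other diagonal block of the uncontrolled
Jacobian is $f'(\bar x)$, which by \eqref{eq:factor} is the Hurwitz matrix
$M(\bar x)$. So $(\bar x,\zero)$ is then stable. Its instability therefore
forces $\lambda>0$. As $\lambda$ is an eigenvalue of the controlled Jacobian,
$(\tilde x,\zero)$ is unstable.~\qed

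The proof yields $\lambda>0$ whenever the uncontrolled Jacobian fails to be
Hurwitz. It thus covers the critical case $s(N(\bar x))=0$, and ii) holds
whether instability is understood in the sense of Lyapunov or as an eigenvalue
in the open right half-plane.

We close with two complements, neither of which was used above. The first,
obtained by the usual Chetaev argument, confirms that the instability is
visible from within $\mathcal D$.

\begin{corollary}\label{cor:escape}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $(\bar x,\zero)$
is unstable. Then there is a ball $U$ about $(\tilde x,\zero)$ such that every
trajectory of \eqref{eq:closed} starting in $U\cap\mathcal D$ with
$x^2(0)\neq\zero$ leaves $U$.
\end{corollary}

\textit{Proof:} Write the equation for virus~2 in \eqref{eq:closed} as
$\dot x^2=A(x^1,x^2)x^2$, so that
$w^\top A(\tilde x,\zero)=\lambda w^\top$ with $\lambda>0$. On a small ball
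$U$, the matrix $A$ is Metzler and $w^\top A\geq\frac{\lambda}{2}w^\top$.
While the trajectory stays in $U$, we therefore have $x^2(t)\geq\zero$ and
$w^\top x^2(t)\geq e^{\lambda t/2}w^\top x^2(0)$. The right side is
unbounded.~\qed

The second complement justifies speaking of \emph{the} endemic equilibrium, as
\cite{GYA} does. It is contained in \cite[Theorem~4]{YLAC}. Here existence
comes from the standard monotone iteration, and uniqueness from
\eqref{eq:factor}.

\begin{proposition}\label{prop:unique}
Under Assumptions~\ref{as:sign}--\ref{as:super}, and with the $h^k_i$ as in
Section~\ref{sec:model}, each of \eqref{eq:open} and \eqref{eq:closed} has
exactly one endemic equilibrium of virus~1.
\end{proposition}

\textit{Proof:} It suffices to treat \eqref{eq:closed}. Put
$F(x)=f(x)-H^1(x)x$, and let $v\gg\zero$ be an eigenvector of $-D^1+B^1$ for
$\sigma=s(-D^1+B^1)>0$. For small $\varepsilon>0$ we have
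$\varepsilon v\leq\one$ and
$F(\varepsilon v)=\varepsilon\sigma v+o(\varepsilon)\gg\zero$, while
$F(\one)\ll\zero$. The Jacobian of $F$ is bounded and Metzler on $[0,1]^n$, so
$x\mapsto x+\tau F(x)$ preserves order there for small $\tau>0$. The iterates
of $\varepsilon v$ under this map increase and stay below $\one$. Their limit
is an endemic equilibrium.

Now let $x,y$ be two endemic equilibria. Then $x$ is an uncontrolled endemic
equilibrium for the healing matrix $D^1+H^1(x)$. Let $\hat M$ be $M(y)$ with
$D^1$ and $\bar x$ replaced by $D^1+H^1(x)$ and $x$. By \eqref{eq:factor},
\[
\hat M(y-x)=\big(H^1(y)-H^1(x)\big)y=\Gamma(y-x)
\]
for a nonnegative diagonal matrix $\Gamma$, because each $h^1_i$ is
nondecreasing. By \eqref{eq:two}, $(\hat M-\Gamma)x\ll\zero$. Hence
$\hat M-\Gamma$ is invertible by Lemma~\ref{lem:matrix}, and $y=x$.~\qed

\section{Conclusion}\label{sec:conclusion}

Both statements of \cite[Theorem~2]{GYA} have been derived, under the original
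hypotheses, from the factorization \eqref{eq:factor}, a geometric series, one
Perron vector and linearization. The proof also gives the exact relation
\eqref{eq:gap} between the control effort at equilibrium and the reduction in
infection. Monotonicity of the feedback was needed only for uniqueness of the
endemic equilibrium. Coexistence equilibria, and the bifurcation described in
\cite[Section~III]{GYA}, are separate matters that we have not treated.

\end{document}
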